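\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newcommand{\GEM}{\mathsf{GEM}}
\newcommand{\dbeta}{\mathsf{beta}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\deq}{\overset{d}{{}={}}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{A two-term recursion for the maximum of a GEM$(\theta)$ sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pitman and Yakubovich showed that for $\theta>0$ the maximum of a size $n$ sample from the GEM$(\theta)$ distribution, reduced by one, has the law of a sum of $n$ independent geometric random variables. We prove this by differentiating one product, which shows that the two distribution functions obey the same two-term recursion. The proof uses no Poisson process, order statistics or generating functions.
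\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be drawn independently from a distribution on the positive integers, and let
\[
M_n=\max\{X_1,\dots,X_n\}.
\]
If the underlying distribution is fixed, the distribution function of $M_n$ is the $n$th power of that of $X_1$. If it is random, the sample is only exchangeable and this power has to be averaged, which seldom leads to a recognizable law. An exception is the $\GEM(\theta)$ distribution, whose definition is recalled in Section~\ref{sec:GEM}. In Section~\ref{sec:max} we give a short proof of the following result directly from that definition.

\begin{thm}[Pitman and Yakubovich {\cite[Th.~1]{PY16}}]\label{thm:Mn}
Fix $\theta>0$, and let $G_1,G_2,\dots$ be independent with
\begin{equation}\label{eq:G}
\BP[G_i=k]=\tau_i(1-\tau_i)^k,\quad k=0,1,2,\dots,\qquad \tau_i=\frac{i}{i+\theta}\,.
\end{equation}
For every $n\ge1$ the maximum $M_n$ of a $\GEM(\theta)$ sample of size $n$ satisfies
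\[
M_n-1\deq G_1+\dots+G_n\,.
\]
\end{thm}

Three proofs can be found in \cite{PY16}. The first writes the generating function of $M_n$ as an alternating binomial sum, sums a geometric series of moments in each term, and factors the outcome by a partial fraction identity. The second, which is the one put forward in \cite{PY17}, appears earlier in the work of Gnedin, Iksanov, Negadajlov and R\"osler \cite[proof of Prop.~5.1]{GINR}. It is short once three results are granted: on a logarithmic scale the $\GEM(\theta)$ cut points form a Poisson process \cite{Ignatov}; the spacings of an exponential sample are independent and exponential \cite{Renyi}; and an exponential mixture of Poisson laws is geometric. The third combines the Poisson process with the Mellin transform of the beta law.

The proof given here neither quotes nor rederives these results. It needs the product rule and an induction. The point is to let the sample size vary: the probabilities $\BP[M_n\le k]$ obey a weighted Pascal rule in $n$ and $k$, and this rule is the one for adding a geometric variable.

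The ingredients have the following precedents. Our starting formula \eqref{eq:F} is also that of the first proof in \cite{PY16}, and is in \cite[(10)]{GINR}. A recursion for $M_n$ is standard for general i.i.d.\ stick-breaking \cite[(11)]{GINR}, but it conditions on the first break and involves all the sample sizes $0,\dots,n$. We integrate out the $k$th break instead, and only the sizes $n-1$ and $n$ appear. Up to a change of variable, this step is the integration by parts behind Stein's identity for the exponential law, see \cite{Ross}. For $\theta=1$ the resulting recursion is known in another setting \cite{BKST}, as explained in the remark in Section~\ref{sec:max}.

The Poisson method yields two further results in \cite{PY16,PY17}: an extension to a beta distributed level, and the identification of the summands with the gaps in the sample. Sections~\ref{sec:beta} and~\ref{sec:gaps} show that the same differentiation gives these too. Neither section is needed for Theorem~\ref{thm:Mn}.

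We write $\deq$ for equality in law and put $\BN=\{1,2,\dots\}$ and $(b)_j=b(b+1)\cdots(b+j-1)$. Empty sums equal $0$ and empty products equal $1$.

\section{Sampling from the $\GEM(\theta)$ distribution}\label{sec:GEM}

Fix $\theta>0$ and let $W_1,W_2,\dots$ be independent, each with density $\theta w^{\theta-1}$ on $(0,1)$. Thus $1-W_i$ has the $\dbeta(1,\theta)$ law, and $W_i$ is the fraction of the remaining stick that survives the $i$th break. The cut points
\[
Y_k=1-W_1\cdots W_k,\qquad k=0,1,2,\dots,
\]
increase from $Y_0=0$, and tend to $1$ almost surely because $\BE(1-Y_k)=(\theta/(\theta+1))^k$. The random probabilities $Y_k-Y_{k-1}$, $k\in\BN$, form the $\GEM(\theta)$ distribution.

A \textit{$\GEM(\theta)$ sample} consists of variables $X_1,\dots,X_n$ with values in $\BN$ which, given $\mathbf{Y}=(Y_k)$, are independent with $\BP[X_i\le k\,|\,\mathbf{Y}]=Y_k$. Hence
\begin{equation}\label{eq:F}
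\BP[M_n\le k]=\BE Y_k^n,\qquad n\ge1,\ k\ge0.
\end{equation}

\section{The law of the maximum}\label{sec:max}

We first find the recursion for the moments in \eqref{eq:F}, and then check that the geometric sums obey it.

\begin{lemma}\label{lem:rec}
For all $n,k\in\BN$,
\begin{equation}\label{eq:rec}
\BE Y_k^n=\tau_n\,\BE Y_k^{n-1}+(1-\tau_n)\,\BE Y_{k-1}^n\,.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $W_1,\dots,W_{k-1}$ and put $y(w)=1-W_1\cdots W_{k-1}w$, so that $y(W_k)=Y_k$ and $y(1)=Y_{k-1}$. Since $wy'=y-1$, the product rule gives
\begin{equation}\label{eq:der}
\frac{d}{dw}\bigl(\theta w^\theta y^n\bigr)=\bigl((n+\theta)y^n-ny^{n-1}\bigr)\,\theta w^{\theta-1}.
\end{equation}
The last factor is the density of $W_k$. Integrating over $0<w<1$ and then averaging over $W_1,\dots,W_{k-1}$, we get
\[
\theta\,\BE Y_{k-1}^n=(n+\theta)\,\BE Y_k^n-n\,\BE Y_k^{n-1},
\]
which is \eqref{eq:rec}.
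\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Mn}]
Let $S_n=G_1+\dots+G_n$. By \eqref{eq:G}, $G_n=0$ with probability $\tau_n$, and given $G_n>0$ the variable $G_n-1$ has the law of $G_n$. As $G_n$ is independent of $S_{n-1}$,
\[
\BP[S_n<k]=\tau_n\,\BP[S_{n-1}<k]+(1-\tau_n)\,\BP[S_n<k-1],\qquad n,k\in\BN.
\]
So the arrays $\BP[S_n<k]$ and $\BE Y_k^n$ obey the same recursion. Both equal $1$ when $n=0<k$, and both equal $0$ when $k=0<n$. By induction on $n+k$ they agree for all $n,k\in\BN$, and \eqref{eq:F} gives $\BP[M_n-1<k]=\BP[S_n<k]$.
\end{proof}

\begin{remark*}
Let $A(n,k)$ be the expected number of points that are maximal in the coordinatewise order among $n$ independent uniform points of $[0,1]^k$. For $\theta=1$ the $W_i$ are uniform, so $A(n,k)=n\,\BE Y_k^{n-1}$. In this case \eqref{eq:rec} turns into the recursion $A(n,k)=A(n-1,k)+A(n,k-1)/n$, $n,k\ge2$, of Bentley, Kung, Schkolnick and Thompson \cite{BKST}.
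\end{remark*}

\section{A generalization to beta distributed levels}\label{sec:beta}

Let $N(u)$ be the number of $k\in\BN$ with $Y_k\le u$. Let $\beta_{n,b}$ be independent of $\mathbf{Y}$, with density proportional to $u^{n-1}(1-u)^{b-1}$ on $(0,1)$. By \eqref{eq:F}, $N(\beta_{n,1})\deq M_n-1$, so the case $b=1$ of the next result is Theorem~\ref{thm:Mn}.

\begin{thm}[{\cite[Th.~2]{PY16}}]\label{thm:beta}
For $n\in\BN$ and $\theta,b>0$, the count $N(\beta_{n,b})$ has the law of a sum of $n$ independent geometric variables as in \eqref{eq:G}, with $\tau_i$ replaced by $(b+i-1)/(b+i-1+\theta)$.
\end{thm}

\begin{proof}
For $n\ge0$ and $0\le y\le1$ put
\[
I_n(y)=1-(1-y)^b\sum_{j=0}^{n-1}\frac{(b)_j}{j!}\,y^j .
\]
Then $I_0=1$. For $n\ge1$ we have $I_n(0)=0$ and $I_n(1)=1$, and on $(0,1)$ the derivative telescopes to
\[
I_n'(y)=\frac{(b)_n}{(n-1)!}\,y^{n-1}(1-y)^{b-1}=(b+n-1)\,\frac{I_{n-1}(y)-I_n(y)}{1-y}\,.
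\]
The first equality shows that $I_n$ is the distribution function of $\beta_{n,b}$, whence
\[
\BP[N(\beta_{n,b})<k]=\BP[\beta_{n,b}<Y_k]=\BE I_n(Y_k).
\]
The second shows that, for $y=y(w)$ as in Lemma~\ref{lem:rec} and $\lambda=b+n-1$,
\[
\frac{d}{dw}\bigl(\theta w^\theta I_n(y)\bigr)=\bigl((\lambda+\theta)I_n(y)-\lambda I_{n-1}(y)\bigr)\,\theta w^{\theta-1}.
\]
Integrating as before, we see that $\BE I_n(Y_k)$ obeys the recursion \eqref{eq:rec} with $\lambda/(\lambda+\theta)$ in place of $\tau_n$. The boundary values are unchanged, so the induction in the proof of Theorem~\ref{thm:Mn} applies.
\end{proof}

\section{Gaps between the sample values}\label{sec:gaps}

Arrange a $\GEM(\theta)$ sample as $X_{1:n}\le\dots\le X_{n:n}$ and put $X_{0:n}=1$.

\begin{thm}[{\cite[proof of Prop.~5.1]{GINR}, \cite[Th.~1.1]{PY17}}]\label{thm:gaps}
For $n\in\BN$ and $\theta>0$, the gaps $X_{n-i+1:n}-X_{n-i:n}$, $i=1,\dots,n$, have the same joint law as the independent variables $G_1,\dots,G_n$ of \eqref{eq:G}.
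\end{thm}

Here we combine the derivative \eqref{eq:der} with the usual decomposition at the first break \cite[Sec.~3]{GINR}. An equivalent product formula for the law of the sample was computed from beta integrals by Miller \cite[Lemma~2.2]{Miller}.

\begin{proof}
For $1\le k_1\le\dots\le k_n$ let $q(k_1,\dots,k_n)$ be the probability that the arranged sample equals $(k_1,\dots,k_n)$, with $q=1$ for the empty list. Let $m$ be the number of entries greater than $1$, and put $B_{n,m}(w)=\binom{n}{m}w^m(1-w)^{n-m}$.

Given $\mathbf{Y}$, each $X_i$ exceeds $1$ with probability $W_1$, and if it does then $X_i-1$ exceeds $k$ with probability $W_2\cdots W_{k+1}$. Since $(W_2,W_3,\dots)$ is independent of $W_1$ and has the law of $(W_1,W_2,\dots)$,
\begin{equation}\label{eq:first}
q(k_1,\dots,k_n)=\BE B_{n,m}(W_1)\cdot q(k_{n-m+1}-1,\dots,k_n-1).
\end{equation}
If $k_1>1$, then $m=n$ and the first factor is $\BE W_1^n=1-\tau_n$. If $k_1=1$, then $m<n$ and $wB_{n,m}'=n(B_{n,m}-B_{n-1,m})$, so
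\[
\frac{d}{dw}\bigl(\theta w^\theta B_{n,m}\bigr)=\bigl((n+\theta)B_{n,m}-nB_{n-1,m}\bigr)\,\theta w^{\theta-1}.
\]
The left side integrates to $0$ over $(0,1)$, and hence $\BE B_{n,m}(W_1)=\tau_n\,\BE B_{n-1,m}(W_1)$. Deleting the entry $k_1=1$ changes neither $m$ nor the last factor of \eqref{eq:first}. Therefore
\[
q(k_1,\dots,k_n)=
\begin{cases}
(1-\tau_n)\,q(k_1-1,\dots,k_n-1),& k_1>1,\\
\tau_n\,q(k_2,\dots,k_n),& k_1=1.
\end{cases}
\]
Using the first line $k_1-1$ times and then the second gives
\[
q(k_1,\dots,k_n)=\BP[G_n=k_1-1]\;q(k_2-k_1+1,\dots,k_n-k_1+1).
\]
The gaps of the shorter list are the remaining $n-1$ gaps of the original one, so induction on $n$ completes the proof.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BKST}
J.~L. Bentley, H.~T. Kung, M.~Schkolnick and C.~D. Thompson.
On the average number of maxima in a set of vectors and applications.
\textit{J. ACM}, 25:536--543, 1978.

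\bibitem{GINR}
A.~V. Gnedin, A.~M. Iksanov, P.~Negadajlov and U.~R\"osler.
The Bernoulli sieve revisited.
\textit{Ann. Appl. Probab.}, 19:1634--1655, 2009.

\bibitem{Ignatov}
Ts.~Ignatov.
On a constant arising in the asymptotic theory of symmetric groups, and on Poisson--Dirichlet measures.
\textit{Theory Probab. Appl.}, 27:136--147, 1982.

\bibitem{Miller}
J.~W. Miller.
An elementary derivation of the Chinese restaurant process from Sethuraman's stick-breaking process.
arXiv:1801.00513, 2018.

\bibitem{PY16}
J.~Pitman and Yu.~Yakubovich.
Successive maxima of samples from a GEM distribution.
arXiv:1609.01601, 2016.

\bibitem{PY17}
J.~Pitman and Yu.~Yakubovich.
Extremes and gaps in sampling from a GEM random discrete distribution.
\textit{Electron. J. Probab.}, 22(44):1--26, 2017.

\bibitem{Renyi}
A.~R\'enyi.
On the theory of order statistics.
\textit{Acta Math. Acad. Sci. Hungar.}, 4:191--231, 1953.

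\bibitem{Ross}
N.~Ross.
Fundamentals of Stein's method.
\textit{Probab. Surv.}, 8:210--293, 2011.

\end{thebibliography}

\end{document}
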